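# Learning from Examples and Membership Queries with Determination Graphs of Small Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** A determination graph tells a learner which hidden attributes depend on which others, but not how. Tadepalli and Russell (1998) proved that if the graph is a tree and the attributes are Boolean, the target can be learned from examples and membership queries whenever the functions at the nodes come from a learnable, suitably closed basis. We extend their theorem to all directed acyclic graphs and all finite alphabets. We define a width $w(G)$, equal to 1 for trees, and learn under any distribution in time polynomial in $q^{w(G)}$ and the usual parameters, where $q$ is the alphabet size. In the Boolean case their assumption on the basis suffices, and the time stays polynomial up to logarithmic width. Such graphs can have unbounded depth, fan-in and fan-out. We also prove a converse that applies graph by graph. For one fixed alphabet and one learnable basis, every graph in which each gate has a private input is as hard to learn as Boolean formulas of size $w(G)^{\Omega(1)}$. Under a subexponential hardness assumption, a class of such graphs is therefore learnable in quasi-polynomial time, for every basis meeting our condition, if and only if its width is polylogarithmic.

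**Keywords:** determinations, prior knowledge, hidden attributes, membership queries, treewidth, pac-learning

## 1. Introduction

Background knowledge often has the form "these attributes suffice to fix that one." Such statements are called determinations. Chained together, they give a graph that leads from observable inputs, through hidden attributes, to the attribute we wish to predict (Russell, 1988). The learner must fill in a function at each node while seeing only the inputs and the final output. Suppose it could learn each function if that function's arguments and value were visible. For which graphs can it learn the whole?

The main theorem of Tadepalli and Russell (1998, Theorem 4) shows that it can do so for Boolean trees, given membership queries. The functions at the nodes may come from any basis whose closure under variable negation is learnable from examples, or whose closure under projection and variable negation is learnable from examples and queries. The same paper shows that general directed acyclic graphs are cryptographically hard. It leaves the graphs between these extremes untreated, and it lists non-Boolean attributes as future work.

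In this paper we introduce a width parameter $w(G)$ and prove two results.

1. The theorem for trees holds for every graph $G$ and every alphabet size $q$, at a cost polynomial in $q^{w(G)}$ (Theorem 2). The learner is given the graph and uses the learner for the basis as a black box. The earlier theorem is contained in the case $q=2$, $w(G)=1$.
2. Over a fixed larger alphabet, every graph of large width is hard for some learnable basis, provided that each of its gates has an input of its own (Theorem 3).

The algorithm for trees observes a hidden attribute by finding a context in which the output copies it, up to sign. A shared attribute may have no such context, because its effects reach the output along several paths. We do not try to observe shared attributes. Their effect across a narrow cut has low rank, so it can be interpolated from a few experiments. At a gate with many arguments, each of these experiments freezes the shared attributes that feed the gate, and what remains is a problem for the basis learner.

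Section 2 gives an example, and Section 3 fixes the learning model. Section 4 defines width and shows how to compute a decomposition. Section 5 describes the experiments used by the algorithm, which is presented and analyzed in Section 6. Section 7 contains the converse. Sections 8 and 9 discuss related work and open questions.

## 2. Shared Hidden Attributes: A Motivating Example

Tadepalli and Russell illustrate their setting with a lender who predicts the profit from a customer. Suppose that the lender follows the customer over many months. In each month there are $k$ hidden state attributes, such as liquidity and job security. Each is determined by the previous month's state and by any number of assessments of the current month's records. Each assessment is a determination tree over records of its own and feeds one state attribute. Its nodes may also consult the previous month's state: whether a purchase is reckless depends on liquidity. The last month has a single state attribute, the target.

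This graph is far from a tree. The number of shared attributes grows with the number of months, and an early record can reach the target along exponentially many paths. The nodes can have too many arguments to be tabulated. We will see, however, that the width is at most $2k$. With Boolean attributes and logarithmic $k$, the target is thus learnable in polynomial time if the nodes compute, for example, linear threshold functions or decision trees.

## 3. Learning from Examples and Membership Queries

Attributes take values in $\Sigma=\{0,\ldots,q-1\}$, where $q\ge2$. A learner for $f:\Sigma^n\to\{0,1\}$ receives $\epsilon$, $\delta$ and a bound on the representation size of $f$. It may draw labeled examples from an unknown, arbitrary distribution $P$, and it may ask for $f(x)$ at any $x$. With probability at least $1-\delta$ it must output an efficiently evaluable hypothesis, in any representation, whose error under $P$ is at most $\epsilon$.

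A class is *pwm-predictable* if this can be done in polynomial time. It is *pac-predictable* if no membership queries are needed. A *basis* $\mathcal R$ is a representation language for functions $\Sigma^d\to\Sigma$ of various arities $d$.

*Definition 1.* A *recoding* of $h:\Sigma^d\to\Sigma$ is a function
$$\theta\big(h(\sigma_1(z_1),\ldots,\sigma_d(z_d))\big),\qquad \sigma_i:\Sigma\to\Sigma,\quad \theta:\Sigma\to\{0,1\}.$$
It is represented by $h$ and the tables of these maps. It is *bijective* if every $\sigma_i$ is a permutation. A basis is *admissible* if (a) the bijective recodings of its functions are pac-predictable, or (b) all recodings of its functions are pwm-predictable.

LEMMA 1 *Let $q=2$. If the closure of $\mathcal R$ under variable negation is pac-predictable, or its closure under projection and variable negation is pwm-predictable, then $\mathcal R$ is admissible.*

**Proof:** The permutations of $\{0,1\}$ are the identity and negation. The other two maps are constants, and they are obtained by projecting a variable to 0, possibly after negating it. So only $\theta$ needs attention. Run the assumed learner once with the given labels and query answers and once with their complements, enforcing its time bounds. Complement the second hypothesis. With high probability, one of these two hypotheses or one of the two constants is accurate, and a fresh sample selects an accurate candidate. □

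## 4. Graph-Structured Bias

*Definition 2.* A *determination graph*, or *d-dag*, is a directed acyclic graph $G$ on a set $V$ of $N$ nodes, with a *root* that is reachable from every node. The sources form the set $X$ of *inputs*. The other nodes are *gates*, and each has an ordered list of distinct predecessors.

A target in $G^{\mathcal R}$ is specified by a function $f_g\in\mathcal R$ at each gate $g$ and a test $\theta:\Sigma\to\{0,1\}$. Its value is $\theta$ applied to the value of the root. To predict a $\Sigma$-valued root, one learns its $q$ indicator functions.

### 4.1. Layouts and Width

The *family* $\mathrm{fam}(u)$ of a node consists of $u$ and its predecessors. The *boundary* $\partial C$ of $C\subseteq V$ is the set of tails of edges that cross between $C$ and $V\setminus C$, in either direction. Equivalently, $v\in\partial C$ if $v$ belongs both to the family of a node in $C$ and to the family of a node outside $C$. An attribute is counted once, however many gates read it.

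*Definition 3.* A *layout* is a rooted tree of nonempty subsets of $V$, with $V$ at the top, in which each set $C$ is of one of two kinds.

- A *union* has two children, which partition $C$.
- A *star* has a *center* $g\in C$ and children $C_1,\ldots,C_l$, $l\ge0$, which partition $C\setminus\{g\}$. No child contains the root of $G$. Exactly one edge leaves each $C_j$, and it enters $g$. We denote its tail by $t_j$.

The *width* of a layout is the largest $|\partial C|$ among its sets, or 1 if that is larger. The width $w(G)$ is the least width of a layout of $G$.

Every graph has a layout, since singletons are stars. Each node is the center of exactly one star, so a layout has fewer than $2N$ sets.

For a determination tree, the subtrees form a layout of width 1. In the example of Section 2, each state attribute forms a star with its assessments, and so does each subtree of an assessment. These stars have boundaries of size at most $k+1$. Joining the stars of the state attributes in chronological order gives unions whose boundaries lie in the states of two consecutive months. Hence the width is at most $2k$.

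We will use the following property of a star $C$ with center $g$:

$$\text{every node of } C_j \text{ reaches } g,\text{ and every edge entering } C_j \text{ starts outside } C. \tag{1}$$

Indeed, a path from $C_j$ to the root must use the edge $t_j\to g$. An edge from $g$ into $C_j$ would therefore close a cycle. An edge from another child is excluded by the definition.

### 4.2. Finding a Layout

The *moral graph* $M$ joins two nodes whenever they lie in a common family. Let $M_g$ be the graph on $V$ that joins two nodes whenever they lie in $\mathrm{fam}(u)$ for some $u\ne g$.

*Definition 4.* A *petal* at $g$ is a path in $M_g$ between two distinct members of $\mathrm{fam}(g)$ whose interior avoids $\mathrm{fam}(g)$. Let $p(G)$ be the largest number of vertex-disjoint petals at one node.

Let $b(G)$ be the least $k$ with the following property. For every $W\subseteq V$ there are a node $g$ and a set $Z$ with $|Z|\le k$ such that each component of $M_g-Z$ contains at most $|W|/2$ members of $W$.

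We need the algorithmic form of a theorem of Gallai (1961); see Cygan et al. (2015, Chapter 9).

THEOREM 1 (GALLAI) *Given a graph, a vertex set $T$ and an integer $k$, one can find in polynomial time either $k+1$ vertex-disjoint paths, each joining two distinct vertices of $T$ and otherwise avoiding $T$, or a set of at most $2k$ vertices whose deletion leaves at most one vertex of $T$ in each component.*

Applied to $M_g$ and $\mathrm{fam}(g)$ with $k\ge p(G)$, it returns a set of the second kind. We call this set a *cutset* and write it $Z_g$.

LEMMA 2 *$p(G)\le w(G)+1$ and $b(G)\le2w(G)$.*

**Proof:** Every edge of $M$ between a set $C$ and its complement has an end in $\partial C$. To see this, let $u\in C$ and $v\notin C$ lie in $\mathrm{fam}(h)$. If $h\in C$ then $v\in\partial C$, and otherwise $u\in\partial C$.

Let $C$ be a star with center $g$ in an optimal layout, and put $Z=\partial C\cup\{g\}$. Suppose that $u\in C_j$ and $v\notin C_j$ lie in $\mathrm{fam}(h)$ with $h\ne g$. The only edge leaving $C_j$ enters $g$, so $h\in C_j$. By (1), $v\in\partial C$. Thus every component of $M_g-Z$ lies in one child or outside $C$.

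The members of $\mathrm{fam}(g)\setminus Z$ are the nodes $t_j$, one in each child. So $Z$ meets every petal at $g$, which proves the first bound.

Given a nonempty $W$, take a minimal set $C$ of the layout that contains more than half of $W$. If $C$ is a star, use $g$ and $Z$ as above. If it is a union of $C'$ and $C''$, use $Z=\partial C'\cup\partial C''$ and any $g$. In both cases each component lies in a child or outside $C$, and so contains at most half of $W$. □

The converse adapts the separator recursion of Robertson and Seymour (1995).

LEMMA 3 *Given $k\ge\max\{1,p(G),b(G)\}$, a layout of width at most $38k$ can be constructed in time $2^{O(k)}\mathrm{poly}(N)$.*

**Proof:** We recursively lay out a set $C$ whose boundary $W=\partial C$ has size at most $15k$, beginning with $C=V$.

*Choosing a separator.* If $|W|\le12k$, take any $g\in C$ and let $Z=Z_g$. Otherwise, find $g$ and $Z'$ with $|Z'|\le k$ such that each component of $M_g-Z'$ contains at most $2|W|/3$ members of $W$, and let $Z=Z'\cup Z_g$.

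To find this pair, try every $g$ and every partition $W=W_0\cup W_1\cup W_2$ with $|W_1|,|W_2|\le2|W|/3$. Add to $W_0$ a minimum vertex set meeting all $W_1$–$W_2$ paths in $M_g-W_0$. Some trial gives a set of size at most $k$. This is because $b(G)\le k$, and components that each hold at most half of $W$ can be grouped into two classes that each hold at most two thirds.

In both cases $|Z|\le3k$, and each component of $M_g-Z$ contains at most one member of $\mathrm{fam}(g)$.

*Cutting into pieces.* For $u\ne g$, the set $\mathrm{fam}(u)\setminus Z$ is empty or lies in one component $K$ of $M_g-Z$. Let $P_K$ consist of the nodes of $C\setminus\{g\}$ whose families meet $K$. The *pieces* are the nonempty sets $P_K$, together with the remaining nodes of $C\setminus\{g\}$ as singletons. Those singletons have boundaries inside $Z$, and
$$\partial P_K\subseteq Z\cup(K\cap W)\cup(K\cap\mathrm{fam}(g)).$$

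If $|W|\le12k$, each piece omits $g\in C$ and has boundary of size at most $14k+1\le15k$. If $|W|>12k$, each piece has boundary of size at most $3k+2|W|/3+1<|W|$, and so differs from $C$. In either case we can recurse on the pieces.

*Assembling the pieces.* If $g\notin C$, join the pieces one at a time by unions. Every resulting boundary lies in $Z\cup W$.

Suppose that $g\in C$. Call a component $K$ *plain* if

- it contains a predecessor $t$ of $g$,
- it contains neither $g$ nor a member of $W$, and
- $P_K$ contains neither the root nor a member of $Z$.

We claim that for a plain $K$ we have $P_K=K$, and that $t\to g$ is the only edge leaving $K$.

Since $K$ avoids $W$, the nodes whose families contain a given $v\in K$ are either all inside $C$ or all outside it. For $v=t$ they are inside, because $g$ is one of them. Adjacent nodes of $M_g$ share a family, so the same holds throughout $K$. Hence every $u\ne g$ whose family meets $K$ belongs to $P_K$. In particular $K\subseteq P_K$. Conversely, a node of $P_K$ lies in $K\cup Z$, and therefore in $K$. It follows that every successor of a node of $K$ is $g$ or lies in $K$. As $t$ is the only member of $\mathrm{fam}(g)$ in $K$, the claim is proved.

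Thus $g$ and the plain components form a star. Join the other pieces to it one at a time. Consider a boundary node of this star, or of one of these unions, that is not in $Z\cup W$. It lies in the family of a node in a piece not yet joined. Families from different pieces intersect only within $Z$, so it also lies in $\mathrm{fam}(g)$. It is therefore the member of $\mathrm{fam}(g)$ in a component that is not plain.

At most $|W|+|Z|+2$ components meet $\mathrm{fam}(g)$ and fail to be plain. Each boundary consequently has size at most $2(|W|+|Z|)+2\le38k$. There are fewer than $2N$ recursive calls, and each takes time $3^{15k}\mathrm{poly}(N)$. □

Lemmas 2 and 3 give $w(G)=\Theta(1+p(G)+b(G))$. Moreover, if we run the construction for $k=1,2,\ldots$ until every required cutset and separator is found, we obtain a layout of width at most $76w(G)$ in time $2^{O(w(G))}\mathrm{poly}(N)$.

### 4.3. Relationship to Treewidth

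Let $\mathrm{tw}(G)$ be the treewidth of the undirected graph underlying $G$. The next lemma says that large width forces either large treewidth or many petals.

LEMMA 4 *$w(G)\le76\,(\mathrm{tw}(G)+1)(p(G)+1)$.*

**Proof:** By Lemma 3 it suffices to show that $b(G)\le(\mathrm{tw}(G)+1)(2p(G)+2)$. Fix $W$. By the standard separator property of tree decompositions, there is a set $B$ of at most $\mathrm{tw}(G)+1$ nodes such that each component of $G-B$ contains at most half of $W$. Let $Z$ consist of $B$ and, for each $g\in B$, a cutset $Z_g$ of size at most $2p(G)$.

Join two nodes of $V\setminus Z$ if they lie in $\mathrm{fam}(u)$ for some $u\notin B$, and call the resulting components *cells*. Each cell lies in a component of $G-B$. For $g\in B$, each cell is connected in $M_g-Z$, so it contains at most one member of $\mathrm{fam}(g)$.

Form a bipartite graph $F$ by joining each $g\in B$ to the cells that meet $\mathrm{fam}(g)$. A cycle through $g$ would connect two members of $\mathrm{fam}(g)$ in $M_g-Z_g$. Hence $F$ is a forest.

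Weight each cell by the number of members of $W$ it contains. Some vertex of $F$ can be deleted so that every remaining component has weight at most $|W|/2$. If this vertex is a node $g\in B$, then $g$ and $Z$ are as required.

If it is a cell $K$, add to $Z$ the at most $|B|$ nodes of $K$ that lie in families of members of $B$. Each component of $M-Z$ now lies in $K$ or in the cells of one component of $F-K$, so any $g$ will do. In both cases $|Z|\le|B|(2p(G)+2)$. □

Two further bounds follow from Lemma 3. First, $w(G)=O(\mathrm{tw}(M)+1)$, because families are cliques of $M$ and $M_g\subseteq M$.

Second, if only a set $S$ of nodes has fan-out above 1, then $w(G)=O(|S|+1)$. Here the edges with tails outside $S$ form a forest, and each component of $M_g-(S\cup\{g\})$ lies in a component of that forest with $g$ deleted. So $S\cup\{g\}$ meets all petals at $g$, and it is a balanced separator when $g$ is a weighted centroid of the forest.

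## 5. Contexts and Representatives

Fix a target $f\in G^{\mathcal R}$ and a layout of width $w$, and put $r=q^w$. An *assignment* for $C$ gives values to $X\cap C$. A *context* for $C$ gives values to $X\setminus C$. We write $x_C$ for the assignment cut out of a full input $x$. Let $F_C$ be the matrix with entries $f(a,y)$, where $a$ ranges over assignments and $y$ over contexts. All linear algebra is over $\mathrm{GF}(2)$.

LEMMA 5 *For every set $C$ of the layout, $F_C$ has rank at most $r$.*

**Proof:** Given $\sigma\in\Sigma^{\partial C}$, evaluate the nodes of $C$ from $a$, taking from $\sigma$ the values of predecessors outside $C$. Let $\alpha_\sigma(a)=1$ if the results agree with $\sigma$ on $C\cap\partial C$ and, in case the root is in $C$, the output is 1. Otherwise let $\alpha_\sigma(a)=0$. Define $\beta_\sigma(y)$ in the same way for $V\setminus C$.

By induction along a topological order, both agreement conditions hold exactly when $\sigma$ lists the true values of $\partial C$ on input $(a,y)$. Hence $f(a,y)=\sum_\sigma\alpha_\sigma(a)\beta_\sigma(y)$. □

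A *gate star* is a star whose center is a gate. Every other star is a single input.

LEMMA 6 *Let $C$ be a gate star with center $g$ and children $C_1,\ldots,C_l$, and fix a context $y$ for $C$. Then the value of $t_j$ is a function $\psi_j(a_j)$ of the assignment $a_j$ for $C_j$ alone, the other predecessors of $g$ are constant, and the output is a function of the value of $g$.*

**Proof:** Every directed path that leaves $C$ passes through $g$. By (1), the tail of an edge entering $C$ is a proper ancestor of $g$. By acyclicity it is not reachable from $C$, so $y$ fixes its value. Together with (1), this gives the first two statements. The third holds because the root is $g$ or lies outside $C$. □

The maps $\psi_j$ can change with $y$. For this reason the learner treats each context separately. It keeps two kinds of records.

*Definition 5.* A *table* for $C$ consists of a set $A_C$ of assignments and a set $Y_C$ of contexts such that $F_C[A_C,Y_C]$ is square and invertible. Initially both sets are empty. For an assignment $a$ and any context $y$, define
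$$\phi_C(a)=\big(f(a,y')\big)_{y'\in Y_C},\qquad \lambda_C(a)=\phi_C(a)\,F_C[A_C,Y_C]^{-1},$$
$$I_C(a,y)=\sum_{a'\in A_C}\lambda_C(a)_{a'}\,f(a',y).$$
The table is *faithful at* $(a,y)$ if $I_C(a,y)=f(a,y)$.

*Definition 6.* For each gate star $C$, each $y\in Y_C$ and each child $C_j$, a *directory* consists of a list of assignments $\rho^j_0,\rho^j_1,\ldots$ for $C_j$, called *representatives*, and a set $E$ of contexts for $C_j$ that extend $y$.

The *signature* of an assignment $a$ is $(f(a,e))_{e\in E}$. The representatives must have distinct signatures. The *index* of $a$ is the number of the representative with the same signature, or 0 if there is none. We write $\rho^j(a)$ for the representative with that index. A new directory has one arbitrary representative and $E=\emptyset$.

By Lemma 6, the signature of $a$ depends only on $\psi_j(a)$. Thus the representatives in a directory have distinct values under $\psi_j$, and there are at most $q$ of them.

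## 6. The Learning Algorithm

The algorithm first enlarges its tables and directories until they account for most random examples. It then calls the basis learner once for each gate star and each stored context.

```
01 procedure Learn-w-Layout
02   start with empty tables;  J := 2Nrq
03   repeat
04     draw an example x
05     if x is not explained then refine the records using x
06   until ⌈(2/ε) ln(2J/δ)⌉ consecutive examples are explained
07   for each gate star C and each y in Y_C
08     learn γ_{C,y} with error ε/(2Nr), failure probability δ/(2Nr)
09   output the assembled hypothesis
10 end Learn-w-Layout
```

The next two subsections define the terms used here.

### 6.1. Refining the Records

*Definition 7.* An input $x$ is *explained* if it passes the following checks.

1. The table for $V$ is faithful at $x$ and the empty context.
2. For each union $C=C'\cup C''$ and each $y\in Y_C$, the table for $C'$ is faithful at $(x_{C'},(x_{C''},y))$, and the table for $C''$ is faithful at $(x_{C''},(a,y))$ for every $a\in A_{C'}$.
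3. For each directory, belonging to a child $C_j$, the table for $C_j$ is faithful at $(x_{C_j},e)$ for every $e\in E$.
4. For each gate star $C$ and each $y\in Y_C$, the directories for $y$ satisfy
$$f(x_C,y)=f\big(\rho^1(x_{C_1}),\ldots,\rho^l(x_{C_l}),y\big).$$

All checks can be made with membership queries in time polynomial in $N$ and $r$.

LEMMA 7 *Given an input that is not explained, one can enlarge a table or a directory in time polynomial in $N$ and $r$. Fewer than $J=2Nrq$ such refinements are possible.*

**Proof:** Suppose that a table is unfaithful at $(a,y)$. Add $a$ to its rows and $y$ to its columns. The Schur complement of the old matrix in the new one is $f(a,y)-I_C(a,y)\ne0$, so the new matrix is invertible. If $C$ is a gate star, create new directories for $y$.

Suppose that check 4 fails. Replace $x_{C_j}$ by $\rho^j(x_{C_j})$ for $j=1,\ldots,l$ in turn. The value of $f$ changes at some step $j$. At that step, the values of the inputs outside $C_j$ form a context $e$ that extends $y$ and satisfies
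$$f(x_{C_j},e)\ne f(\rho^j(x_{C_j}),e).$$
Add $e$ to $E$, and add $x_{C_j}$ to the representatives. The context $e$ separates $x_{C_j}$ from its former representative, and the old contexts already separate it from all the others.

By Lemma 5, each of the fewer than $2N$ tables grows at most $r$ times. There are fewer than $2Nr$ directories, and each grows at most $q-1$ times. □

### 6.2. Learning the Gates

The records are now frozen. Fix a gate star $C$ with center $g$, and a context $y\in Y_C$. For a vector $z$ with one symbol for each predecessor of $g$, define
$$\gamma_{C,y}(z)=f\big(\rho^1_{z_{t_1}},\ldots,\rho^l_{z_{t_l}},y\big),$$
where an index beyond the end of a list is read as 0. The *code* $\kappa_{C,y}(x)$ is the vector that has the index of $x_{C_j}$ in position $t_j$ and 0 in the remaining positions.

LEMMA 8 *If $\mathcal R$ is admissible, its learner can be simulated to learn $\gamma_{C,y}$ under the distribution of $\kappa_{C,y}(x)$, where $x\sim P$.*

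**Proof:** Membership queries to $f$ compute the code of an input, and one further query evaluates $\gamma_{C,y}$ at any point. So we can supply both examples and query answers.

By Lemma 6, $\gamma_{C,y}$ is a recoding of $f_g$. The map in position $t_j$ is $i\mapsto\psi_j(\rho^j_i)$, and the other maps are constant. This settles case (b) of Definition 1.

For case (a), note that each map is injective on the symbols that occur in its position in codes. In position $t_j$ this holds because representatives have distinct values under $\psi_j$. In the other positions only 0 occurs. Extend these injections to permutations of $\Sigma$. The resulting bijective recoding agrees with $\gamma_{C,y}$ on every code. This suffices, since in case (a) the learner asks no queries. □

Let $\hat\gamma_{C,y}$ be the function learned. On input $x$, the final hypothesis computes estimates of the vectors $\phi_C(x_C)$ from the bottom of the layout upward, as follows.

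- If $C$ is a single input, it looks up $\phi_C(x_C)$ among $q$ stored vectors.
- If $C=C'\cup C''$ is a union, it computes the entry for $y\in Y_C$ as
$$\sum_{a\in A_{C'}}\ \sum_{a'\in A_{C''}}\lambda_{C'}(x_{C'})_a\,\lambda_{C''}(x_{C''})_{a'}\,f(a,a',y), \tag{2}$$
using the estimates at the children to obtain the coefficients.
- If $C$ is a gate star and $y\in Y_C$, it estimates each signature entry $f(x_{C_j},e)$ by the formula for $I_{C_j}(x_{C_j},e)$, again using the estimates at the children. It derives the code from these signatures and applies $\hat\gamma_{C,y}$.

The prediction is obtained from the estimate of $\phi_V(x)$ by the formula for $I_V$. Apart from the estimated vectors, all values of $f$ in these formulas are independent of $x$ and are stored in advance. The hypothesis therefore makes no queries.

### 6.3. Proof of Correctness

LEMMA 9 *If $x$ is explained and every $\hat\gamma_{C,y}$ agrees with $\gamma_{C,y}$ at $\kappa_{C,y}(x)$, then the hypothesis outputs $f(x)$.*

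**Proof:** We show by induction on the layout that every estimate equals $\phi_C(x_C)$. This is immediate at a single input.

At a union, the first part of check 2 expands $f(x_{C'},x_{C''},y)$ in terms of the values $f(a,x_{C''},y)$. The second part expands each of these, and the result is (2).

At a gate star, check 3 shows that the estimated signatures are correct, and hence so is the code. The computed entry is then $\gamma_{C,y}(\kappa_{C,y}(x))$, which equals $f(x_C,y)$ by check 4.

Finally, check 1 shows that the prediction is $f(x)$. □

We can now prove the main theorem.

THEOREM 2 *Let $\mathcal R$ be an admissible basis over an alphabet of size $q$. There is an algorithm that, given any d-dag $G$ with $N$ nodes and a bound $s$ on the sizes of the gate functions, learns $G^{\mathcal R}$ from examples and membership queries, under every distribution, in time*
$$\mathrm{poly}\big(q^{w(G)},\,N,\,s,\,1/\epsilon,\,1/\delta\big).$$
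*Its hypothesis can be evaluated within the same bound.*

**Proof:** Compute a layout of width $w\le76w(G)$ as in Section 4.2, and run Learn-w-Layout.

By Lemma 7, the records pass through at most $J$ states. Suppose that in some state the unexplained inputs have probability above $\epsilon/2$. The chance that the loop ends in that state is at most $\delta/(2J)$. Hence, with probability at least $1-\delta/2$, the final records explain all inputs outside a set of probability $\epsilon/2$.

There are at most $Nr$ calls to the basis learner. By Lemma 8, they all succeed with probability at least $1-\delta/2$. In that case the inputs $x$ for which some $\hat\gamma_{C,y}$ errs at $\kappa_{C,y}(x)$ have total probability at most $\epsilon/2$. Lemma 9 now bounds the error by $\epsilon$.

The loop draws at most $J\lceil(2/\epsilon)\ln(2J/\delta)\rceil$ examples. Every step, including evaluation of the hypothesis, is polynomial in $N$, $s$, $1/\epsilon$, $1/\delta$ and $r\le q^{76w(G)}$. □

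By Lemma 1, Theorem 2 covers every basis allowed by Tadepalli and Russell. These include linear threshold functions, decision trees, and $k$-DNF, $k$-CNF and $k$-decision lists for fixed $k$. For each of them we obtain polynomial time on all d-dags of width $O(\log N)$. By Section 4.3, these include

- graphs of bounded treewidth with $O(\log N)$ disjoint petals at each gate,
- graphs whose moral graph has treewidth $O(\log N)$, and
- graphs with $O(\log N)$ shared nodes, hidden or not, of any fan-out.

At constant width, and in particular on trees, the alphabet may have polynomial size.

The assumption on the basis cannot be weakened in general. If $\mathcal R$ contains all unary functions, then a tree of depth two computes every recoding. The conclusion of Theorem 2 then implies condition (b) of Definition 1.

The same records give an exact learner.

COROLLARY 1 *If the recodings of $\mathcal R$ are exactly learnable in polynomial time from membership and equivalence queries, with arbitrary efficiently evaluable hypotheses, then $G^{\mathcal R}$ is exactly learnable in the same sense in time $\mathrm{poly}(q^{w(G)},N,s)$.*

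**Proof:** Run a basis learner for each $\gamma_{C,y}$ until it proposes a hypothesis, and submit the assembled hypothesis. If a counterexample $x$ is unexplained, refine the records and restart the learners. This happens fewer than $J$ times. Otherwise, by Lemma 9, some code of $x$ is a counterexample for one of the learners. Find it by membership queries and resume that learner. □

## 7. Determination Graphs of Large Width

The hardness theorem of Tadepalli and Russell concerns a specially constructed family of graphs. Since $w(G)\le N$, it already rules out a running time polynomial in $w(G)$, under their cryptographic assumptions. It does not say whether other graphs of large width might be easy.

An input is *private* to a gate if that gate is its only successor. We say that $G$ *has private inputs* if every gate has one. This is the usual form of a causal model, in which each variable has its own exogenous cause, except that here these causes are observed. Some condition of this kind is needed, because a graph with a single input is easy whatever its width.

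THEOREM 3 *There are an alphabet of 484 symbols, an admissible basis $\mathcal R_0$ over it, and a constant $c$ such that the following holds. Let $G$ be any d-dag with private inputs, and let $m\ge2$ satisfy $m^c\le w(G)$. In randomized time $\mathrm{poly}(N)$ one can reorder the predecessor lists of $G$ and construct a reduction with this property: a learner with membership queries for $G^{\mathcal R_0}$ that takes time $T$ on gates of size $\mathrm{poly}(N)$ yields such a learner for Boolean formulas of size $m$ on $m$ variables that takes time $T\cdot\mathrm{poly}(N)$.*

The proof is in the Appendix. Reordering the predecessor lists changes neither the determinations nor the width.

Angluin and Kharitonov (1995) proved that Boolean formulas are not pwm-predictable if inverting RSA, recognizing quadratic residues, or factoring Blum integers is intractable. We call any one of these the *polynomial assumption*.

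The *subexponential assumption* is that, for some $c'>0$ and all large $m$, no nonuniform algorithm learns formulas of size $m$ from examples and queries in time $2^{m^{c'}}$ with $\epsilon=\delta=1/4$. It holds if $\mathrm{NC}^1$ contains subexponentially secure pseudorandom functions.

COROLLARY 2 *Let $\mathcal G$ be a class of d-dags with private inputs that is closed under reordering of predecessor lists.*

*(i) Suppose that a member of $\mathcal G$ of width at least $n$ can be constructed in time $\mathrm{poly}(n)$. Under the polynomial assumption, no algorithm learns $G^{\mathcal R_0}$ for all $G\in\mathcal G$ in polynomial time.*

*(ii) Under the subexponential assumption, $\mathcal G$ has a quasi-polynomial-time learner for every admissible basis over every fixed alphabet if and only if $w(G)\le(\log N)^{O(1)}$ on $\mathcal G$.*

**Proof:** For (i), apply Theorem 3 to a member of width at least $m^c$.

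In (ii), sufficiency is Theorem 2. For necessity, suppose that a learner for $\mathcal R_0$ takes time $2^{(\log N)^a}$ on gates of polynomial size. If the width is not polylogarithmic, then for every $k$ there are arbitrarily large $G\in\mathcal G$ with $w(G)>(\log N)^k$. Choose $k>ac/c'$ and $m=\lfloor w(G)^{1/c}\rfloor$, taking $a\ge1$ without loss of generality. For large such $G$, Theorem 3 gives a learner for formulas of size $m$ that runs in time below $2^{m^{c'}}$, a contradiction. □

We have not tried to minimize the alphabet, but two symbols would not suffice. Consider a chain in which each gate reads the previous gate, a private input, and one of many shared inputs. Its width can be large. With Boolean attributes, however, every target is a width-two branching program whose tests are functions of two inputs, and such programs are pac-predictable (Ergün, Kumar, & Rubinfeld, 1995).

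## 8. Related Work

The closest results are Theorem 4 of Tadepalli and Russell (1998) and its counterpart for exact learning, Lemma 5 of Bshouty, Hancock, and Hellerstein (1995). Both reduce learning on a known Boolean tree to learning the basis. Theorem 2 and Corollary 1 give such reductions for graphs and larger alphabets. Bshouty et al. also recover an unknown tree when the gates are symmetric or have constant fan-in. We assume throughout that the graph is known.

Our tables are the Hankel-matrix method used to learn multiplicity automata on words (Beimel et al., 2000) and on trees (Habrard & Oncina, 2006; Marušić & Worrell, 2015). Our directories follow the observation tables of Angluin (1987) and Sakakibara (1990). Circuits of bounded treewidth over AND, OR and NOT have small tree-structured decision diagrams (Bova & Szeider, 2017), and Capelli et al. (2026) give a query algorithm for a related class of diagrams.

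For a known graph with both bounded treewidth and bounded fan-in, learnability follows from these methods and the standard argument of Lemma 5. We do not claim that case as new. The methods do not cover general learnable gates, however, even on a tree. A single gate that computes the monotone 2-CNF of a bounded-degree expander has exponential rank across every balanced partition of its arguments. It therefore has no small automaton on any binary tree over those arguments. Stars allow us to avoid such partitions.

Black-box learners have been used inside other query algorithms, for the transition predicates of symbolic automata (Argyros & D'Antoni, 2018) and for products of concept classes (Caulfield & Seshia, 2019). Our use of cutsets and of the moral graph is modeled on cutset conditioning (Pearl, 1988) and junction trees (Lauritzen & Spiegelhalter, 1988). To our knowledge, the width defined here, the reduction to an arbitrary admissible basis, and the converse for individual graphs are new.

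Grid minors were used to show that every graph class of large treewidth is hard for constraint satisfaction by Grohe (2007), and for probabilistic inference by Chandrasekaran, Srebro, and Harsha (2008). The device of rejecting queries in which copies of a variable disagree appears in the reductions of Angluin and Kharitonov, Bshouty et al., and Tadepalli and Russell. Our converse uses both ideas. It also needs petals, because treewidth alone does not account for hardness when gates have many arguments.

## 9. Conclusions and Future Work

Given a determination graph of small width, the ability to learn each determination separately suffices to learn their composition, even when hidden attributes are shared. For graphs with private inputs, and under a subexponential assumption, width also characterizes when this can be done in quasi-polynomial time for all admissible bases.

Three questions remain. The converse loses a polynomial in the width, so it does not locate the boundary for polynomial time. A characterization for the Boolean alphabet would have to treat chains like the one in Section 7 separately. Finally, our interpolation is exact and relies on correct answers, and we do not know how to extend it to noisy oracles or stochastic determinations.

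## Appendix

**Proof of Theorem 3:** We use two published results.

First, by formula balancing (Spira, 1971) and Barrington's theorem (1989), there is a polynomial $L=L(m)\ge m$ with the following property. For every formula $\Phi$ of size at most $m$ on $z_1,\ldots,z_m$, there are permutations $\pi_{i,0},\pi_{i,1}\in S_5$, $1\le i\le L$, such that
$$\Phi(z)=1\iff \pi_{1,z_{j(1)}}\cdots\pi_{L,z_{j(L)}}\ne\mathrm{id}. \tag{3}$$
By padding with identity instructions, we take $j(i)=1+((i-1)\bmod m)$, independently of $\Phi$.

Second, a graph of treewidth $k$ contains a square grid of side $\Omega(k^{\eta})$ as a minor, for an absolute constant $\eta>0$. A model of this minor can be found in randomized polynomial time (Chekuri & Chuzhoy, 2016).

*The basis.* Let $\Gamma=S_5\cup\{0\}$, where $0$ is absorbing under multiplication. The alphabet is $\{0,1\}^2\times\Gamma$. We call the components of a symbol its row bit, its column bit and its product.

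Let $\mathcal R_0$ consist of the layered branching programs that read their arguments once, from left to right, and output a symbol determined by the final state. A recoding of such a program is a deterministic finite automaton of polynomially related size. So $\mathcal R_0$ is admissible by the algorithm of Angluin (1987).

*The common construction.* Choose one private input $e_v$ for each gate $v$, and let $V'$ be $V$ without these inputs. Each gate $v$ copies its two bits from $e_v$. The bits of all nodes of $V'$ can thus be read directly from the input and set independently.

Each gate other than the root chooses one successor as its parent. This arranges the gates in a tree. A gate $v$ multiplies the products of its children in this tree, in argument order, and then multiplies by a local factor $\mu_v$. The product at the root is therefore the product of all local factors in postorder. The output is 1 if this product is neither $0$ nor $\mathrm{id}$.

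Some gates will check equalities among the bits of their families. A failed check sets $\mu_v=0$. Otherwise $\mu_v=\mathrm{id}$, unless specified below. An input is *legal* if it passes all checks. We will arrange that

- the checks do not depend on $\Phi$,
- each legal input encodes a vector $z\in\{0,1\}^m$, and every $z$ has a legal encoding, and
- on a legal input, the product at the root is the product in (3).

Use Theorem 1 at every gate to decide which of the following two cases to apply. If it returns $L+1$ petals at some gate, use Case 1. Otherwise every gate has a set of at most $2L$ nodes meeting all its petals, so $p(G)\le2L$, and we use Case 2.

*Case 1: some gate $g$ has $L+1$ disjoint petals.* Keep $L$ of them that do not contain the node $g$, and shorten each to an induced path of $M_g$ with the same ends. Let $a_i$ and $b_i$ be the ends of the $i$th petal. They are predecessors of $g$.

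The petals lie in $V'$. Indeed, $e_g$ is isolated in $M_g$. For $h\ne g$, the input $e_h$ is not in $\mathrm{fam}(g)$ and its neighbors form a clique, so it is neither an end nor an interior node of an induced petal.

For a gate $h\ne g$, the clique $\mathrm{fam}(h)$ meets each petal in at most two nodes. Let $h$ check that any two such nodes have equal row bits. Order its predecessors so that two on the same petal are consecutive. Since $h$ itself lies on at most one petal, a constant number of states per layer suffices. These checks make the row bit constant along each petal.

Order the predecessors of $g$ as follows: first the $a_i$, grouped by $j(i)$; then $b_1,\ldots,b_L$; then the rest. Let $g$ check that the row bits within each group of the $a_i$ are equal. If they are, let
$$\mu_g=\pi_{1,\mathrm{row}(b_1)}\cdots\pi_{L,\mathrm{row}(b_L)}.$$
This too needs only a constant number of states per layer.

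An input is legal exactly when, for each $j$, all nodes on the petals with $j(i)=j$ have a common row bit $z_j$. The three requirements follow.

*Case 2: $p(G)\le2L$.* By Lemma 4,
$$\mathrm{tw}(G)+1\ge \frac{m^c}{76(2L+1)}.$$
Deleting the leaves $e_v$ does not change a treewidth that is at least 2. So for a large enough constant $c$ we can find a $2L\times2L$ grid minor in $G[V']$. Merge its branch sets in $2\times2$ blocks to obtain an $L\times L$ grid minor. Each merged branch set contains an edge, and hence a gate.

Let $R_1,\ldots,R_L$ be the unions of branch sets along the rows, and let $Q_1,\ldots,Q_m$ be the unions along the first $m$ columns. These sets are connected. The rows are pairwise disjoint, as are the columns, and every $R_i\cap Q_j$ contains a gate.

Choose a gate $v_i$ in each row, and renumber the rows so that $v_1,\ldots,v_L$ occur in postorder. Then choose a gate $u_i\in R_i\cap Q_{j(i)}$. Impose the following checks.

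- For each edge inside a row, its head checks that the two ends have equal row bits.
- For each edge inside a column, its head checks that the two ends have equal column bits.
- Each $u_i$ checks that its own two bits are equal.

If the checks at $v_i$ pass, let $\mu_{v_i}=\pi_{i,\mathrm{row}(v_i)}$. A gate needs to remember only its running product, its own bits, and which bit values it has seen in its row and in its column. So a constant number of states per layer suffices in any argument order.

An input is legal exactly when each $Q_j$ has a constant column bit $z_j$ and each $R_i$ has the constant row bit $z_{j(i)}$. The three requirements again follow.

*The reduction.* In both cases we have a target in $G^{\mathcal R_0}$ that equals $\Phi(z)$ on every legal encoding of $z$ and equals 0 on illegal inputs. Legality, decoding, and a fixed encoding $\mathrm{enc}(z)$ are computable in polynomial time without knowledge of $\Phi$.

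Turn each example $(z,\Phi(z))$ into $(\mathrm{enc}(z),\Phi(z))$. Answer an illegal query with 0, and a legal query with one query to $\Phi$. If the learner returns $h$, output $h\circ\mathrm{enc}$. The simulation is exact, and the two hypotheses have the same error. □
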